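# Shortcut 2 Learns Parity: An Exponential Separation Between Shortcut Lengths in Very Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiao, Han and Weissman (2016) asked why stacking residual units lowers the training error when each shortcut skips two layers, but not when it skips one or three. Their answer concerned the Hessian at zero. We prove a separation in the training time of nonlinear networks.

We train ReLU ResNets on an explicit $d$-bit parity problem. The algorithm is constant-step gradient descent from a Gaussian initialization, with a small Gaussian perturbation at every step. With shortcut 2, width $d+1$ and any depth above $\exp(\mathrm{poly}(d))$, the data are fitted in $\mathrm{poly}(d)$ steps.

With shortcut 1, halving the loss takes $2^{\Omega(d)}$ steps at every depth and every initialization scale, provided that the learning rate is stable at zero and the gradients do not explode exponentially. With shortcut 3 or more, it takes $2^{\Omega(d)}$ steps in the infinite-depth limit, however the learning rate and the initialization scale are tuned, provided that the iterates obey two norm bounds expressing locality and stability. Every shortcut length admits global minima with vanishing weights, so the separation is caused by optimization alone.

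## 1 Introduction

The residual network of He et al. (2016) adds an identity shortcut around every two layers. Its authors reported no benefit from shortcuts around a single layer. Li et al. (2016) argued that an explanation of ResNet should single out the length two, and found experimentally that longer shortcuts degrade at large depth. They computed the Hessian at zero: it is block Toeplitz for shortcut 1, block diagonal with a depth-invariant condition number for shortcut 2, and zero for longer shortcuts.

This calculation leaves the question about training open. It describes a single point, and ReLU networks have no Hessian there. Moreover, a poor Hessian might be compensated by rescaling the learning rate and the initialization with the depth. Linear networks with shortcut 1 have a benign landscape near the identity (Hardt and Ma, 2017) and can be trained efficiently on suitable targets (Bartlett et al., 2018).

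Much has since been learned about nonlinear ResNets. Gradient methods converge when the network is very wide (Du et al., 2019) or the initial loss is small (Barboni et al., 2024). There are landscape results near the identity (Yun et al., 2019) and in the mean-field limit (Lu et al., 2020). Closest to our work, Chizat (2025) showed that infinitely deep ResNets train as if they were infinitely wide, in a framework that includes units with one or two matrices. To our knowledge, no earlier theorem shows that shortcut 2 trains exponentially faster than shortcut 1, or than longer shortcuts, when these are allowed to retune their hyperparameters.

We prove such a theorem using parity, a standard hard case for gradient methods (Shalev-Shwartz et al., 2017). The known lower bounds for noisy gradient descent (Abbe and Sandon, 2020; Abbe and Boix-Adserà, 2022) become empty when the noise is small relative to the gradients. That is the situation in a very deep network started near zero, and we show that the outcome there depends on the shortcut length.

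## 2 Main results

Our results use the same data, activation and algorithm for all shortcut lengths. The perturbation at each step may be polynomially smaller than the initialization, or even smaller.

1. **Shortcut 2.** At every depth above $\exp(\mathrm{poly}(d))$, gradient descent fits the data in $\mathrm{poly}(d)$ steps. The learning rate and the step bound do not depend on the depth (Theorem 1).
2. **Shortcut 1.** At any depth and initialization scale, and even at exponential width $2^{cd}$, a run needs $2^{\Omega(d)}$ steps to halve the loss. We assume a learning rate that is stable at zero. Unless the initialization is very small, we also discard runs whose gradients explode (Theorem 2).
3. **Shortcut $n\ge3$.** As the depth tends to infinity, the same holds uniformly over learning rates and initialization scales, for runs that satisfy the two norm bounds of Definition 3 (Theorem 3).

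Several tools are borrowed. Comparison with a label-free run comes from Abbe and Sandon (2020), and its combination with symmetry from Abbe and Boix-Adserà (2022). Our infinite-depth limit is a ReLU version of that of Chizat (2025). Exponential growth of rare neurons appears in Chizat and Bach (2018) and Wei et al. (2019), symmetry of mean-field limits in Hajjar and Chizat (2023), and majority-type neurons for parity in Barak et al. (2022).

## 3 Model

Let $d\equiv4\pmod 8$ be large and let $k=d/2$. The inputs and the parity function are
$$X=\Big\{x\in\{\pm1\}^d:\prod_{i=1}^d x_i=1\Big\},\qquad \chi(x)=x_1\cdots x_k .$$
The label of $x$ is $\delta\chi(x)$, where $\delta=d^{-7}$. We write $\mathbb E_x$ for the average over $X$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\sigma$ for ReLU.

**Definition 1.** An *$n$-shortcut network* with $R$ residual units and width $D\ge d+1$ computes
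$$h^0=\bar x:=(x,0)\in\mathbb R^D,\qquad h^r=h^{r-1}+F(\theta^r,h^{r-1}),\qquad f(\theta,x)=h^R_D .$$
The transformation path is built from $D\times D$ matrices:
$$F(\theta^r,h)=\begin{cases}W^r\sigma(h)+b^r,& n=1,\\ W^{r,n}\sigma(\cdots W^{r,2}\sigma(W^{r,1}h)),& n\ge2.\end{cases}$$

The loss and its Gauss–Newton matrix are
$$L(\theta)=\tfrac12\mathbb E_x(f-\delta\chi)^2,\qquad G(\theta)=\mathbb E_x\,\nabla_\theta f\,\nabla_\theta f^T .$$
Derivatives are computed by backpropagation, with $\sigma'(0)=0$. We say that $\theta$ *halves the loss* if $L(\theta)<L(0)/2=\delta^2/4$.

**Definition 2.** *Gradient descent* with learning rate $\eta>0$, initialization scale $\nu>0$ and relative perturbation $\tau\in(0,1]$ is
$$\theta_0=\nu\xi_0,\qquad \theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\tau\nu\,\xi_{t+1},$$
where the $\xi_t$ are independent standard Gaussian vectors.

All three theorems apply with, for example, $\tau=d^{-14}$.

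## 4 Theoretical study

### 4.1 Small weights are available for every shortcut

**Proposition 1.** *Let $n\ge1$ and $R\ge2^d$, with $D\ge d+2$ if $n=1$. There is a $\theta$ with $L(\theta)=0$ and $\max_r|\theta^r|\le C(n,d)R^{-1/n}$.*

The proof is in Appendix A.1. Thus the existence of a global minimum near zero does not distinguish between shortcut lengths.

### 4.2 Fast training with shortcut 2

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all large $d$. Let $n=2$, $D=d+1$, $\varepsilon\in(0,1)$, and*
$$\eta=d^{-2},\qquad 2^{-d}\le R\nu^2\le d^{-10},\qquad 2^{-d}\le\tau\le\varepsilon d^{-13}.$$
*If $R\ge\exp((d/\varepsilon)^C)$, then with probability at least $1-2^{-d}$ there is a $t\le2d^{12}/\varepsilon$ such that*
$$\max_{x\in X}|f(\theta_t,x)-\delta\chi(x)|\le\varepsilon\delta,$$
*and such that $|\theta_j|^2\le9d^{-4}$ and $\operatorname{tr}G(\theta_j)\le1$ for all $j\le t$.*

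The proof is in Appendix A.2. The speed is due to depth. Take $R\nu^2=d^{-10}$ and $\tau=d^{-14}$, but $R\le2^{d/2}$. Then Lemma 4 shows that a run with $\operatorname{tr}G\le1$ needs exponentially many steps.

### 4.3 Slow training with other shortcuts

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all large $d$, with $A=2^{cd}$. Let $n=1$, $D\le A$ and $\tau\ge1/A$. For every $R\ge1$, every $\nu>0$ and every $\eta\le2/\|G(0)\|_{\rm op}$,*
$$\mathbb P\big(\exists\,t\le A:\ \theta_t\text{ halves the loss, and }\eta\operatorname{tr}G(\theta_j)\le A\text{ for all }j<t\big)\le1/A.$$
*If $\nu\sqrt R\le2^{-d/4}$, the condition on $\operatorname{tr}G$ can be omitted.*

The proof is in Appendix A.3. The bound on $\eta$ is the usual stability threshold of the model linearized at zero. The last assertion covers the near-identity scaling $\nu=O(1/R)$ at all large depths.

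For $n\ge2$, the output of a unit has degree $n$ in its weights, and its squared gradient has degree $2n-2$. We control both quantities.

**Definition 3.** A parameter $\theta$ is *$A$-tame* if
$$\sum_r|\theta^r|^n\le\log A\qquad\text{and}\qquad \eta\sum_r|\theta^r|^{2n-2}\le A .$$

The first condition bounds the total size of the units. The second allows the learning rate to exceed a norm-based stability limit by a factor $A$. The iterates in Theorem 1 are $2$-tame.

**Theorem 3.** *For every $n\ge3$ there is a $c>0$ such that the following holds for all large $d$, with $A=2^{cd}$. Let $D=d+1$ and fix $\tau\ge1/A$. Then*
$$\lim_{R\to\infty}\ \sup_{\eta,\nu>0}\ \mathbb P\big(\exists\,t\le A:\ \theta_t\text{ halves the loss, and }\theta_0,\dots,\theta_t\text{ are }A\text{-tame}\big)=0 .$$

The proof is in Appendix A.4.

Intuitively, shortcut 2 gives every unit its own random features. An exponentially small fraction of them is aligned with the parity, and these grow exponentially fast. Since $2n-2=n$, they can take over the output without increasing the curvature out of proportion.

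For $n\ge3$ we have $2n-2>n$, so rare units violate the stability bound before they affect the output. For $n=1$, all units near zero see almost the same features, so depth supplies no independent trials.

The theorems concern one dataset, networks without normalization, and constant learning rates. They count iterations and do not give a polynomial bound on total computation. We make no claim about runs that violate the stated stability conditions.

## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.
- R. Barboni, G. Peyré and F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887, 2024.
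- P. Bartlett, D. Helmbold and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.
- D. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 1988.
- L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167, 2025.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. Electronic Research Archive, 2023.
- M. Hardt and T. Ma. Identity matters in deep learning. ICLR, 2017.
- K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. CVPR, 2016.
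- S. Li, J. Jiao, Y. Han and T. Weissman. Demystifying ResNet. arXiv:1611.01186, 2016.
- Y. Lu, C. Ma, Y. Lu, J. Lu and L. Ying. A mean-field analysis of deep ResNet and beyond. ICML, 2020.
- S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. ICML, 2017.
- C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.
- C. Yun, S. Sra and A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019.

## A Proofs of theorems

Throughout, $d$ is sufficiently large and $e_D$ is the last basis vector. We write $p^r=\partial f/\partial h^r$ for the backpropagated vector, so $p^R=e_D$. The symbol $\mathbb E$ averages over the Gaussian variables, and $\|Z\|_\ell=(\mathbb E|Z|^\ell)^{1/\ell}$.

### A.1 Proof of Proposition 1

Let $w_*\in\mathbb R^D$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. The first $k$ bits of $x\in X$ are uniform. Applying $\sum_{i\le j}(-1)^i\binom ki=(-1)^j\binom{k-1}j$ twice, and using that $k/2-1$ is even, gives
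$$\lambda:=\mathbb E_x[\chi\,\sigma(w_*\cdot\bar x)]=\frac{2^{-k}}{\sqrt k}\sum_{i<k/2}(-1)^i\binom ki(k-2i)=\frac{2^{1-k}}{\sqrt k}\binom{k-2}{k/2-1}\ge\frac1{2d}.\tag{1}$$

Suppose $n\ge2$. Since $X$ is a group under coordinatewise multiplication,
$$\chi(x)=\lambda^{-1}\mathbb E_{x'}\big[\chi(x')\,\sigma(w_*\cdot\overline{x'x})\big].$$
Assign one unit to each of these $2^{d-1}$ terms, and let it add $\delta$ times its term to the last coordinate.

Suppose $n=1$. The label is a function of $j=\sum_{i\le k}\sigma(x_i)\in\{0,\dots,k\}$. Hence it is a linear combination of $1$ and $\sigma(j-i)$ for $0\le i<k$. Write $j$ into coordinate $d+1$. Then alternately add a multiple of $\sigma(h_{d+1})$ to the output and subtract $1$ from $h_{d+1}$. A bias supplies the constant term. This uses $O(d)$ units.

In both constructions, no unit reads a coordinate that it changes. A unit can therefore be replaced by $J$ copies with weights multiplied by $J^{-1/n}$. Take $J=\lfloor R/2^{d-1}\rfloor$ and set the unused units to zero. ∎

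### A.2 Proof of Theorem 1

We first describe the infinite-depth limit for any $n\ge2$ and $D=d+1$. Put
$$\theta^r=\nu\vartheta^r,\qquad \mu=R\nu^n,\qquad v=\eta\nu^{n-2}.$$
By homogeneity,
$$h^r=h^{r-1}+\tfrac\mu RF(\vartheta^r,h^{r-1}),\qquad p^{r-1}=p^r+\tfrac\mu R\,\partial_hF(\vartheta^r,h^{r-1})^Tp^r,$$
$$\vartheta^r_{t+1}=\vartheta^r_t+v\,\mathbb E_x\big[(\delta\chi-f_t)\,\partial_\vartheta F(\vartheta^r_t,h_t^{r-1})^Tp^r_t\big]+\tau\xi^r_{t+1}.\tag{2}$$

The *limit system* has a random unit $\vartheta_t(s)$ for each $s\in[0,1]$, with $\vartheta_0(s)$ standard Gaussian. Its states are deterministic and solve
$$\partial_sh_t=\mu\,\mathbb EF(\vartheta_t(s),h_t),\qquad \partial_sp_t=-\mu\,\mathbb E\,\partial_hF(\vartheta_t(s),h_t)^Tp_t,\tag{3}$$
with $h_t(0,x)=\bar x$ and $p_t(1,x)=e_D$. Its output $f_t(x)$ is the last entry of $h_t(1,x)$. The unit $\vartheta_t(s)$ is updated by (2), using $h_t(s,\cdot)$ and $p_t(s,\cdot)$.

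**Lemma 1.** *Suppose that $R\to\infty$ and that $(\mu,v)$ has a finite limit. For every fixed $t$ the limit system is well defined. In probability, $h^r_t-h_t(r/R)$ and $p^r_t-p_t(r/R)$ tend to zero uniformly in $r$ and $x$, and*
$$\frac1R\sum_r|\vartheta_t^r|^\ell\to\int_0^1\mathbb E|\vartheta_t(s)|^\ell\,ds\qquad\text{for every }\ell>0.$$
*Moreover, there are scalars $\alpha,\beta,\tilde\alpha,\tilde\beta$, depending only on $(t,s)$, such that*
$$h_t(s,x)=(\alpha x,\ \beta\chi(x)),\qquad \chi(x)\,p_t(s,x)=(\tilde\alpha x,\ \tilde\beta\chi(x)).\tag{4}$$

*Proof.* We begin with an averaging estimate. Let $z(s)$ be a continuous path in a finite-dimensional space. Let $g(z,\xi)$ be polynomially bounded and, for each $s$, almost surely continuous at $z(s)$. By dominated convergence and compactness,
$$\Omega(\varrho):=\sup_s\mathbb E\sup_{|z'-z(s)|\le\varrho}|g(z',\xi)-g(z(s),\xi)|\to0\qquad\text{as }\varrho\to0 .$$
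Fix $\varrho\le1$, and suppose that $z$ varies by at most $\varrho$ on intervals of length $1/R$. For arbitrary random points $z^r$, on the event $\max_r|z^r-z(r/R)|\le\varrho$ we have
$$\max_j\Big|\frac1R\sum_{r\le j}g(z^r,\xi^r)-\int_0^{j/R}\mathbb Eg(z(s),\xi)\,ds\Big|\le2\Omega(\varrho)+E_R.\tag{5}$$
Here $E_R$ collects the centered partial averages of the variables $g(z(r/R),\xi^r)$ and of their oscillations. These variables are independent over $r$. Doob's inequality gives $\|E_R\|_2=O(\bar g/\sqrt R)$, where $\bar g$ is the $L^2$ norm of the supremum of $|g|$ within distance $1$ of the path.

Now induct on $t$. Let $z^r$ list $v$ and all values $h_j^{r-1}(x),p_j^r(x),f_j(x)$ with $j<t$, and let $z(s)$ be its limit. By (2), there is a polynomially bounded function $\Theta$ such that
$$\vartheta_t^r=\Theta(z^r,\xi^r),\qquad \vartheta_t(s)=\Theta(z(s),\xi),$$
where $\xi^r$ lists the Gaussian variables of unit $r$.

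Fix $h\ne0$. For almost every $\vartheta$, the derivatives of $F$ are continuous near $(\vartheta,h)$. Indeed, either all preactivations are nonzero, or they are nonzero up to a layer in which all are negative. In the second case $F$ and its derivatives vanish nearby. Each $\vartheta_j(s)$ has a density. Also $h_j(s,x)\ne0$, since the field in (3) is Lipschitz and vanishes at zero. Hence $\Theta(\cdot,\xi)$ is almost surely continuous at $z(s)$. The equations (3) at time $t$ therefore have unique solutions.

Apply (5) to $g=|\Theta|^\ell$ to obtain the moments. Next apply it to $g=F(\Theta,h)$, appending the limit value $h=h_t((r-1)/R,x)$ to $z^r$. The map $F(\vartheta,\cdot)$ is $|\vartheta|^n$-Lipschitz. The discrete Grönwall inequality, with factor $\exp(\frac\mu R\sum_r|\vartheta_t^r|^n)$, then gives convergence of $h_t^r$. Finally, take $g=\partial_hF(\Theta,h)^Tp$, appending $h=h_t^{r-1}(x)$ and $p=p_t(r/R,x)$. The same inequality, run backwards, gives convergence of $p_t^r$.

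It remains to prove (4). For $x'\in X$ let $\Gamma=\operatorname{diag}(x',\chi(x'))$. Replace every $W^{r,1}$ by $W^{r,1}\Gamma$ and every $W^{r,n}$ by $\Gamma W^{r,n}$. This isometry changes $h^r(x)$ to $\Gamma h^r(x'x)$ and $p^r(x)$ to $\chi(x')\Gamma p^r(x'x)$. It commutes with the gradient step, so it preserves the law of the run. The deterministic limits are therefore invariant. Taking $x'=x$ expresses them through their values at the all-ones input.

The same argument applies to coordinate permutations that preserve $\chi$ on $X$. These include the exchange of the two halves, so they act transitively on the $d$ coordinates. This proves (4). ∎

From now on $n=2$. A neuron is a pair $y=(a,w)$, formed by a column of $W^{r,2}$ and the corresponding row of $W^{r,1}$, in rescaled variables. By (4), the residual in the limit system is $\rho_t\chi$, where $\rho_t=\delta-\beta_t(1)$. With $u_t=\eta\rho_t$, the neuron moves by $u_tV(y)$ plus noise, where
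$$V(y)=\mathbb E_x\big[\chi\,\mathbf 1\{w\cdot h>0\}\,\big((w\cdot h)\,p,\ (a\cdot p)\,h\big)\big].$$
Write $y=\omega y_*+\zeta$, where $y_*=(e_D,w_*)/\sqrt2$ and $\zeta\perp y_*$. Call $y$ *aligned* if $\omega>0$ and $|\zeta|\le\kappa\omega$, where $\kappa=1/(10d)$.

**Lemma 2.** *Suppose that $|h(x)-\bar x|\le\sqrt d\,M$ and $|p(x)-e_D|\le M$ for all $x$, where $M\le8d^{-4}$. Let $y$ be aligned, $0<u\le d^{-5}$ and $|\Delta|\le u\omega/(180d^2)$. Then $y'=y+uV(y)+\Delta$ is aligned, and $\omega'\ge(1+u/(4d))\,\omega$.*

*Proof.* Let $X_0=\{x:w_*\cdot\bar x=0\}$. On $X_0$ we have $\chi=-1$, because $k/2$ is odd. Off $X_0$ we have $\omega|w_*\cdot\bar x|/\sqrt2\ge2\omega/\sqrt d$, while
$$\big|w\cdot h-\omega\,w_*\cdot\bar x/\sqrt2\big|\le\sqrt d\,(\kappa+2M)\,\omega<2\omega/\sqrt d .$$
So $w\cdot h$ and $w_*\cdot\bar x$ have the same sign off $X_0$. By symmetry and (1),
$$m:=\mathbb E_x[\chi\mathbf 1\{w\cdot h>0\}\bar x]=\lambda w_*-m_0,\qquad m_0:=\mathbb E_x[\mathbf 1_{X_0}\mathbf 1\{w\cdot h>0\}\bar x].$$
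Here $m_0\perp w_*$, and $|m_0|\le1$ by Bessel's inequality. The indicator in $m_0$ also gives $w\cdot m_0\ge-\sqrt d\,M|w|\ge-2\sqrt d\,M\omega$.

Put $V_0=((w\cdot m)e_D,\ a_Dm)$. Since $|ph^T-e_D\bar x^T|\le3\sqrt d\,M$, we have $|V-V_0|\le6\sqrt d\,M\omega$. Using $2a_D(w\cdot w_*)\le\omega^2$, we compute
$$V_0\cdot y_*=\lambda\omega-\frac{w\cdot m_0}{\sqrt2},\qquad V_0\cdot\zeta=V_0\cdot y-\omega V_0\cdot y_*\le-\Big(2a_D-\frac\omega{\sqrt2}\Big)\,w\cdot m_0 .$$
Now $|w\cdot m_0|\le\kappa\omega$ and $0\le2a_D-\omega/\sqrt2\le\omega$. Therefore
$$V\cdot y_*\ge\frac\omega{3d},\qquad V\cdot\zeta\le3\sqrt d\,M\omega^2,\qquad |V|\le8\sqrt d\,\omega .$$

The first inequality gives the claim about $\omega'$. The other two show that the component of $y+uV$ orthogonal to $y_*$ has squared norm at most
$$\omega^2\big(\kappa^2+6u\sqrt d\,M+64du^2\big)\le\kappa^2\omega^2\Big(1+\frac u{3d}\Big).$$
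Hence $|\zeta'|\le\kappa\omega\,(1+\frac u{6d}+\frac u{18d})\le\kappa\omega'$. ∎

*Proof of Theorem 1.* We first work in the limit system. Put
$$M_t=\mu\int_0^1\mathbb E|\vartheta_t(s)|^2ds,\qquad \bar M=8d^3\delta=8d^{-4},\qquad U_t=\sum_{j<t}u_j,\qquad T=2d^{12}/\varepsilon.$$
The map $F(\vartheta,\cdot)$ is $\frac12|\vartheta|^2$-Lipschitz. So when $M_t\le1$, (3) gives
$$|h_t-\bar x|\le\int_0^1|\partial_sh_t|\,ds\le\sqrt d\,M_t,\qquad |p_t-e_D|\le M_t.\tag{6}$$
Initially $\rho_0=\delta$ and $M_0=2D^2\mu\le\delta$.

Suppose that $t\le T$, and that $M_j\le\bar M$ and $\rho_j\ge\varepsilon\delta/2$ for all $j\le t$. We prove
$$t+1\le T,\qquad M_{t+1}\le\bar M,\qquad \rho_{t+1}\ge0.\tag{7}$$
By (6), $\varepsilon d^{-9}/2\le u_j\le d^{-2}(\delta+\sqrt d\,\bar M)\le d^{-5}$ for $j\le t$.

*Growth of aligned neurons.* Fix $s$ and one neuron. With probability at least $e^{-4d\log d}$, it starts within $\kappa/2$ of $y_*$. This follows by placing each of its $2D$ coordinates in an interval of length $\kappa/\sqrt{2D}$. It is then aligned, with $\omega\ge1/2$. Independently, with probability at least $1/2$, its first $T\le2^d$ standard noise vectors all have norm at most $d$.

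On these events Lemma 2 applies at every step, since $\tau d\le\varepsilon d^{-12}$. Consequently
$$1\ge M_t\ge\tfrac18\,2^{-d}e^{-4d\log d}\,e^{U_t/(4d)} .$$
Thus $U_t\le20d^2\log d$ and $U_{t+1}\le d^3$. The lower bound on $u_j$ now gives $t+1\le T$.

*Total norm.* Let $V_j$ denote the field $V$ for a whole unit at time $j$, so $|V_j|\le4\sqrt d\,|\vartheta_j|$. By Euler's identity and (6),
$$\mu\int_0^1\mathbb E[\vartheta_j\cdot V_j]\,ds=2\,\mathbb E_x\Big[\chi\int_0^1p_j\cdot\partial_sh_j\,ds\Big]\le2\beta_j(1)+2\sqrt d\,M_j^2 .$$
Since $\beta_j(1)\le\delta$,
$$M_{j+1}\le M_j+u_j\big(4\delta+4\sqrt d\,\bar M^2+16du_j\bar M\big)+\tau^2M_0\le M_j+6\delta u_j+\tau^2\delta .$$
Summing and using $\tau^2T\le1$ gives $M_{t+1}\le2\delta+6d^3\delta\le\bar M$.

*No overshoot.* We have
$$|F(\vartheta',h)-F(\vartheta,h)|\le(|\vartheta|+|\vartheta'|)\,|\vartheta'-\vartheta|\,|h|.$$
The Grönwall and Cauchy–Schwarz inequalities then give
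$$|\rho_{t+1}-\rho_t|\le8\sqrt{d\bar M}\,\big(4u_t\sqrt{d\bar M}+\tau\sqrt{M_0}\big)\le32d\bar M\eta\,\rho_t+8\sqrt d\,\bar M\tau\le\rho_t .$$

This proves (7). Hence there is a $t_*\le T$ such that $0\le\rho_{t_*}<\varepsilon\delta/2$ and $M_j\le\bar M$ for all $j\le t_*$.

*Finite depth.* We quantify the proof of Lemma 1 for $t\le t_*$. Let $K$ denote quantities bounded by $\exp((d/\varepsilon)^{O(1)})$, uniformly in $t$, and let $\Xi=1+\sum_{j\le t}|\xi_j|$ for one unit.

For fixed activation patterns, (2) is affine in $\vartheta$, with coefficients that are polynomial in $z$. Therefore $|\Theta|\le K\Xi$ near the limit path, $\bar g\le K$, and the path is $K$-Lipschitz.

Suppose that every limit preactivation up to time $t$ exceeds $K\Xi\varrho$ in absolute value. By induction over the steps, moving $z$ by $\varrho$ changes no activation pattern. It then changes each of the three functions $g$ (with $\ell=2$) by at most $K\Xi^2\varrho$. In all cases the change is at most $K\Xi^2$.

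There are at most $K$ preactivations. Each has the form $b_0+b_1Z$, where $b_1\ge\tau$ is deterministic and $Z$ is a standard Gaussian component of the latest noise, independent of $b_0$. Write $\Xi\le\Xi'+|Z|$ with $\Xi'$ independent of $Z$. On $i\le|Z|<i+1$, the event $|b_0+b_1Z|\le K\Xi\varrho$ confines $Z$ to an interval of length $2K\varrho(\Xi'+i+1)/\tau$, on which the relevant density is at most $e^{-i^2/2}$. Integrating and summing over $i$ gives $\Omega(\varrho)\le K\varrho$.

Each use of (5) has $E_R\le R^{-1/4}$, except with probability $K/\sqrt R$. The Grönwall factors are bounded because $M_t\le\bar M$. Thus a deterministic error bound $\varrho\in[R^{-1/4},1/K]$ before time $t$ yields the bound $K\varrho$ at time $t$.

With probability at least $1-K/\sqrt R$, all errors in the outputs and in $|\theta_j|^2$ are therefore at most $K^{T+1}R^{-1/4}$. For a large constant $C$, this is at most $\varepsilon\delta/2$, and the failure probability is at most $2^{-d}$. Finally, the discrete form of (6) gives $\operatorname{tr}G(\theta_j)\le16d\,|\theta_j|^2\le1$. ∎

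### A.3 Proof of Theorem 2

In the remaining proofs, the exponent in $A^{O(1)}$ may depend on $n$ but not on $c$. We assume $d\le A$.

The functions $\chi_S=\prod_{i\in S}x_i$ with $|S|=k$ and $1\in S$ are orthonormal on $X$, and orthogonal to affine functions. There are $N=\frac12\binom dk\ge2^d/(2d+2)$ of them. For vector-valued $\psi$, Bessel's inequality gives
$$\operatorname{avg}_S|\mathbb E_x\chi_S\psi|^2\le N^{-1}\,\mathbb E_x|\psi|^2.\tag{8}$$

Let $L_S$ be the loss for the labels $\delta\chi_S$. Gradient descent is equivariant under permutations of the input coordinates. Its success probability is therefore the same for every $S$, and we may average over $S$. Distinct $\chi_S$ are at distance $\sqrt2$ in $L^2(X)$, so a given $\theta$ halves $L_S$ for at most one $S$.

**Lemma 3.** *Let $P$ and $Q$ be the laws of two chains run for $T$ steps from the same initial law. Suppose that their drifts are $V_t$ and $V'_t$, and that both add $N(0,\varsigma^2I)$ noise at each step. Then*
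$$\mathrm{TV}(P,Q)^2\le\frac1{4\varsigma^2}\sum_{t<T}\mathbb E_Q|V_t-V'_t|^2 .$$

*Proof.* The chain rule gives $\mathrm{KL}(Q\|P)=\sum_t\mathbb E_Q|V_t-V'_t|^2/(2\varsigma^2)$. Apply Pinsker's inequality. ∎

Let $P_S$ have drift $V_S$, and let $Q$ have a drift $V$ that does not depend on $S$. Both have noise level $\tau\nu$. The preceding observations yield
$$\operatorname{avg}_SP_S(L_S\text{ is halved by time }T)\le\frac{T+1}N+\frac1{2\tau\nu}\Big(\sum_{t<T}\mathbb E_Q\operatorname{avg}_S|V_S-V|^2\Big)^{1/2}.\tag{9}$$

The next lemma is the argument of Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022).

**Lemma 4.** *For any $n$, the probability of halving the loss by time $T$, with $\eta\operatorname{tr}G\le A$ at all earlier iterates, is at most*
$$\frac{T+1}N+\frac1{2\tau\nu}\sqrt{\frac{T\eta A}N}.$$

*Proof.* Switch off the gradient whenever $\eta\operatorname{tr}G>A$. This does not affect the event in question. Let $Q$ be the resulting chain with zero labels. When the gradient is on, $V_S-V=\eta\delta\,\mathbb E_x\chi_S\nabla f$. By (8), $\operatorname{avg}_S|V_S-V|^2\le\eta A/N$. Apply (9). ∎

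This bound becomes empty as $\nu\to0$. For shortcut 1, we show that the label signal shrinks in proportion to $\nu$.

Write $F(\theta^r,h)=\theta^r\bar\sigma(h)$, where $\bar\sigma(h)=(\sigma(h),1)$. Let $\phi=\nabla_\theta f$, whose $r$-th block is $p^r\bar\sigma(h^{r-1})^T$. Its value $\phi_0$ at $\theta=0$ has all blocks equal to $e_D\bar\sigma(\bar x)^T$, which is affine in $x$ on $X$. Hence
$$\mathbb E_x\chi_S\phi_0=0,\qquad \operatorname{rank}G(0)\le d+1,\qquad \|G(0)\|_{\rm op}\ge R.$$
In particular, $\eta R\le2$.

**Lemma 5.** *Let $n=1$, and let $\theta$ have i.i.d. centered Gaussian entries. Put $\ell=3d$ and $\kappa=\ell\sqrt R\,\|\theta^1\|_\ell$. If $\kappa\le1/2$, then for every $x\in X$,*
$$\|\phi-\phi_0\|_d=O(\kappa\sqrt{dR}),\qquad \|f\phi-(\phi_0\cdot\theta)\phi_0\|_d=O(\kappa^2d\sqrt R).$$

*Proof.* For martingale differences $Z_r$ in a Euclidean space, the inequality of Burkholder (1988) and Minkowski's inequality give
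$$\Big\|\sum_rZ_r\Big\|_\ell\le\ell\Big(\sum_r\|Z_r\|_\ell^2\Big)^{1/2}.$$
Apply this to $h^r-\bar x=\sum_{j\le r}\theta^j\bar\sigma(h^{j-1})$, using that $\theta^j$ is independent of $h^{j-1}$. With $H=\max_r\|h^r-\bar x\|_\ell$, we get $H\le\kappa(\sqrt{d+1}+H)$. Thus $H=O(\kappa\sqrt d)$, which also bounds $\|f\|_\ell$. Similarly,
$$\|f-\phi_0\cdot\theta\|_\ell=\Big\|\sum_je_D^T\theta^j\big(\bar\sigma(h^{j-1})-\bar\sigma(\bar x)\big)\Big\|_\ell\le\kappa H .$$

For fixed $r$, the Jacobian $J_j=\partial h^j/\partial h^r$ is a martingale in $j\ge r$. Its increment has norm at most $|\theta^j|(1+|J_{j-1}-I|)$. The same argument gives $\|J_j-I\|_\ell\le2\kappa$, and hence $\|p^r-e_D\|_\ell\le2\kappa$.

By Hölder's inequality, each block of $\phi-\phi_0$ has $L^{\ell/2}$ norm $O(\kappa\sqrt d)$. So $\|\phi-\phi_0\|_{\ell/2}=O(\kappa\sqrt{dR})$. The second claim follows by applying Hölder's inequality to $f(\phi-\phi_0)+(f-\phi_0\cdot\theta)\phi_0$. ∎

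*Proof of Theorem 2.* Put $\gamma=\nu\sqrt R$ and $T=\lfloor A\rfloor$. If $\gamma>2^{-d/4}$, then $\eta/\nu^2\le2/\gamma^2$, and Lemma 4 bounds the probability by $A^{O(1)}2^{-d/4}$.

Suppose $\gamma\le2^{-d/4}$. Let $P_S$ be the unmodified run, and let $Q$ be the linear chain with drift $-\eta G(0)\theta$. Under $Q$, the vector $\theta_t$ is centered Gaussian. Since $\|I-\eta G(0)\|_{\rm op}\le1$, the eigenvalues of its covariance lie between $\tau^2\nu^2$ and $(1+t\tau^2)\nu^2$. All but at most $d+1$ of them equal the upper value.

The density of $\theta_t$ relative to $N(0,(1+t\tau^2)\nu^2I)$ is therefore at most $A^{O(d)}$. Thus $L^d$ bounds transfer to $Q$ with a loss of $A^{O(1)}$. Lemma 5 applies with $\kappa\le A^{O(1)}\gamma\le1/2$ when $c$ is small.

We have
$$\nabla L_S-G(0)\theta=\mathbb E_x\big[f\phi-(\phi_0\cdot\theta)\phi_0\big]-\delta\,\mathbb E_x\big[\chi_S(\phi-\phi_0)\big].$$
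By Lemma 5 and (8),
$$\mathbb E_Q\operatorname{avg}_S|V_S-V|^2\le A^{O(1)}\eta^2R\,(\gamma^4+\gamma^2/N).$$
Since $\eta^2R/\nu^2=(\eta R)^2/\gamma^2\le4/\gamma^2$, inequality (9) bounds the success probability by
$$A^{O(1)}(\gamma+N^{-1/2})\le A^{O(1)}2^{-d/4}.$$
No condition on $\operatorname{tr}G$ was used in this case. In both cases the bound is at most $1/A$ when $c$ is small. ∎

### A.4 Proof of Theorem 3

Suppose that the theorem fails. Then there are a fixed $t_0\le A$ and a sequence $(R,\eta,\nu)$ with $R\to\infty$ along which the event at time $t_0$ has probability bounded away from zero. Use the variables $\mu,v,\vartheta$ of Appendix A.2.

*Passing to the limit.* Tameness of $\theta_0$ and the law of large numbers give $\mu\le A$ for large $R$. Let $B=\sum_r|\theta^r_{t_0}|^n$. On the event,
$$\delta/4\le\max_x|f|\le\sqrt d\,(e^B-1)\le\sqrt d\,AB,$$
so $B\ge A^{-3}$. By tameness and Jensen's inequality,
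$$A\ge\frac{\mu v}R\sum_r|\vartheta^r_{t_0}|^{2n-2}\ge\mu v\,(B/\mu)^{2-2/n}.$$
Hence $v\le A^8$.

Pass to a subsequence on which $(\mu,v)$ converges. The limits in Lemma 1 are deterministic, so they satisfy $\beta_{t_0}(1)\ge\delta/4$ and, for $t\le t_0$,
$$\mu\int_0^1\mathbb E|\vartheta_t|^n\,ds\le\log A,\qquad \mu v\int_0^1\mathbb E|\vartheta_t|^{2n-2}\,ds\le A.\tag{10}$$
By (3), $|h_t|\le\sqrt d\,A$ and $|p_t|\le A$. The drift of a unit therefore has norm at most $vC_0|\vartheta|^{n-1}$, where $C_0=A^{O(1)}$.

*Large units contribute little.* For each $s$, let
$$Y=\max_{t\le t_0}|\vartheta_t(s)|,\qquad Z=2+2\sum_{t\le t_0}|\xi_t|.$$
If $2AC_0vZ^{n-2}\le1$, induction over the steps gives $Y\le Z$. Otherwise $Z^{2-n}\le2AC_0v$. In either case,
$$Y^{2n-2}Z^{2-n}\le Z^n+2AC_0\,vY^{2n-2}.$$
Since $n\ge3$, separating the cases $Y\le Z^2$ and $Y>Z^2$ gives
$$Y^{n+1/2}\le Z^{2n+1}+Y^{2n-2}Z^{2-n}.$$
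This is the only step that fails for $n=2$. Fixed moments of $Z$ are $A^{O(1)}$, so (10) yields $\mu\int_0^1\mathbb EY^{n+1/2}\,ds\le A^{O(1)}$. For every $\Lambda\ge1$,
$$\mu\int_0^1\mathbb E\big[Y^n\mathbf 1\{Y>\Lambda\}\big]ds\le A^{O(1)}\Lambda^{-1/2}.\tag{11}$$

*The other units do not identify the parity.* Fix $s$, and regard the scalars in (4) as given numbers. For $b\in\{\pm1\}$, define
$$\Psi_t(\vartheta,x,b)=v\big(\delta-\beta_t(1)\big)\,\partial_\vartheta F\big(\vartheta,(\alpha x,\beta b)\big)^T(\tilde\alpha x,\tilde\beta b)=\Psi_t^0(\vartheta,x)+b\,\Psi_t^1(\vartheta,x).$$
The drift of $\vartheta_t(s)$ is $\mathbb E_x\Psi^0_t+\mathbb E_x\chi\Psi^1_t$. Switch it off when $|\vartheta|>\Lambda$, and call the resulting path law $P$. This chain agrees with the original one on $\{Y\le\Lambda\}$. Let $Q$ be the law obtained by also deleting the term $\mathbb E_x\chi\Psi^1_t$.

The functions $\Psi^0_t$ and $\Psi^1_t$ are equivariant under all permutations of the $d$ input coordinates. So $Q$ is invariant under them. Under $Q$ we may therefore replace $\chi$ by any $\chi_S$ and apply (8):
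$$\mathbb E_Q\big[|\mathbb E_x\chi\Psi_t^1|^2\,\mathbf 1\{|\vartheta_t|\le\Lambda\}\big]\le A^{O(1)}\Lambda^{2n-2}/N .$$
Lemma 3 gives $\mathrm{TV}(P,Q)\le A^{O(1)}\Lambda^{n-1}N^{-1/2}$.

*The output stays small.* At time $t_0$, write the last entry of $F(\vartheta,(\alpha x,\beta b))$ as $\Phi^0+b\,\Phi^1$. Then
$$|\Phi^0|\le\sqrt d\,A|\vartheta|^n,\qquad |\Phi^1|\le|\beta||\vartheta|^n.$$
Multiplying the last coordinate of (3) by $\chi$ and averaging over $x$ gives
$$|\partial_s\beta|\le\mu\,\mathbb E|\mathbb E_x\chi\Phi^0|+\mu\,\mathbb E|\vartheta|^n\,|\beta|,\qquad \beta(0)=0.\tag{12}$$

The variable $|\mathbb E_x\chi\Phi^0|\,\mathbf 1\{|\vartheta|\le\Lambda\}$ is bounded by $\sqrt d\,A\Lambda^n$. By invariance and (8), its mean under $Q$ is at most $\sqrt d\,A\Lambda^nN^{-1/2}$. Combining this with the total variation bound and (11),
$$\mu\int_0^1\mathbb E|\mathbb E_x\chi\Phi^0|\,ds\le A^{O(1)}\big(\Lambda^{-1/2}+\Lambda^{2n-1}N^{-1/2}\big).$$

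Take $\Lambda=N^{1/(4n)}$. By (10), the Grönwall factor in (12) is at most $A$. Hence
$$|\beta_{t_0}(1)|\le A^{O(1)}N^{-1/(8n)}.$$
For small $c=c(n)$ and large $d$, this is less than $\delta/4$, a contradiction. ∎
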